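# The arithmetic complexity of exact cross-validation for sparse regularized least-squares

Claude

*Autonomous unpublished manuscript*

**Abstract** Pahikkala, Suominen and Boberg showed that, after a sparse regularized least-squares predictor with $n$ basis vectors has been trained, $H$ examples and the basis vectors among them can be held out in $O(\min(H^2n,Hn^2))$ operations per value of the regularization parameter. We determine how far this can be improved in exact arithmetic. Consider $N$ folds of size $H\le n$ and $c$ parameter values, and let $q=\min(c,\lfloor n/H\rfloor)$. We give a deterministic algorithm whose cost, apart from writing the output, is essentially that of $Nq$ independent matrix products of shape $H\times(n/q)\times H$. We prove a matching lower bound for algebraic algorithms when $H\ge24$ and there are at least $16n$ examples. The bound uses no conjecture. It holds even if training stores, free of charge, any number of rational functions of the trained model and a single example. For folds larger than $n$ we obtain matching bounds for the original cache. Unless the exponent of matrix multiplication is 2, it follows that exact cross-validation is polynomially more expensive than training at some problem sizes.

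**Keywords** Hold-out · Cross-validation · Regularized least-squares · Sparse basis expansions · Lower bounds · Matrix multiplication

## 1 Introduction

Sparse regularized least-squares (RLS) fits a kernel expansion over $n$ basis vectors to $m$ training examples. With kernel matrix $K$, labels $y$ and a set $\mathcal B$ of basis vectors, it minimizes

$$\|y-(K_{\mathcal B})^{T}a\|^2+\lambda\,a^{T}K_{\mathcal B\mathcal B}\,a .\tag{1}$$

The parameter $\lambda$ is commonly chosen by cross-validation (CV) from $c$ candidates.

Cawley and Talbot (2004) gave a fast leave-one-out method for this learner. Pahikkala et al. (2012) improved it and extended it to hold-out sets of any size $H$, with the held-out basis vectors removed from the expansion. Their method reads a cache of matrices stored during training and performs CV for all candidates in $O(c\min(mHn,mn^2))$ operations. For one candidate, this is at most the classical cost of training.

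The later exact formula of Liland et al. (2024) for ridge regression also solves one linear system for each fold and candidate. Both that work and Kuang et al. (2014) turn to approximate interpolation for large grids. One may instead recompute or update an eigendecomposition for each fold (Bunch et al. 1978), which is an iterative process. We know of no lower bound that describes the joint dependence on the folds and the grid.

We determine this dependence. Let $\rho(h,k)$ be the asymptotic rank of multiplying an $h\times k$ matrix by a $k\times h$ matrix, so that $\rho(h,h)=h^\omega$, where $\omega$ is the exponent of matrix multiplication. For $N$ disjoint hold-out sets of size $H$, put

$$h=\min(H,n),\quad q=\min(c,\lfloor n/h\rfloor),\quad k=\lceil\max(H,n)/q\rceil,\quad T=Nq\,\rho(h,k).\tag{2}$$

We show the following.

- All $c$ errors can be computed from the cache in $O((T+c)^{1+\delta})$ operations, for every $\delta>0$. Even with classical matrix multiplication, CV takes $\tilde O(\min(mHn,mn^2)+c)$ operations, so the factor $c$ disappears.
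- Every exact algebraic algorithm for CV from that cache needs $\Omega(T)$ operations, provided that $N\ge2$, $h\ge24$ and $m\ge16n$.
- For $H\le n$, the lower bound holds for every cache whose entries are rational functions of the trained model and one example each.

Table 1 lists the three regimes. The cost stops growing with the grid at about $c=n/H$, except for the size of the output.

**Table 1** Cost of CV with $N=m/H$ folds. The last column is $T$ up to a constant factor.

| Regime | Pahikkala et al. (2012) | This paper |
|---|---|---|
| $cH\le n$ | $cmHn$ | $(cm/H)\,\rho(H,\lceil n/c\rceil)$ |
| $H\le n<cH$ | $cmHn$ | $mnH^{\omega-2}$ |
| $n<H$ | $cmn^2$ | $(m/H)\,\rho(n,H)$ |

The algorithm draws on structured linear algebra. Bostan et al. (2008) reduced structured problems to balanced products of polynomial matrices, and De Sa et al. (2018) computed resolvents of quasiseparable matrices as rational functions.

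The lower bound continues the reductions from matrix multiplication of Baur and Strassen (1983) and Bürgisser et al. (1991). The closest result is that of Andrews (2022), who proved that every nonzero polynomial in a determinantal ideal is as hard as square matrix multiplication in border complexity. His proof uses the degeneration to products of leading minors due to Andrews and Forbes (2022), and we use that idea too. We claim no novelty for a single square system. What we add is that the rectangular costs accumulate over folds and candidates, although these share their data, and that preprocessing the examples separately does not reduce them when $H\le n$.

Sect. 2 collects the tools, and Sect. 3 defines the problem and the model of computation. Sect. 4 presents the algorithm and Sect. 5 the lower bound. Sect. 6 derives consequences, and Sect. 7 concludes.

## 2 Preliminaries

A single set as a subscript selects rows of a matrix, and two sets select rows and columns. The notation $\tilde O$ hides logarithmic factors.

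The *rank* of a complex trilinear form is the least number of products of three linear forms, one in each argument, that sum to it. Its *border rank* is the least $r$ for which it is a limit of forms of rank at most $r$. The forms of border rank at most $r$ make up an algebraic variety.

Let $\langle h,k,h\rangle$ be the form $\sum_{u,v}\gamma_{uv}(\alpha\beta^T)_{uv}$, where $\alpha,\beta$ are $h\times k$ and $\gamma$ is $h\times h$. We define

$$\rho(h,k)=\lim_{j\to\infty}\operatorname{rank}(\langle h^j,k^j,h^j\rangle)^{1/j}.$$

This function is monotone, $\rho(h,k)\ge hk$, and $\rho(ah,bk)\le a^2b\,\rho(h,k)$ for positive integers $a,b$. We use the following known results, in which $\delta>0$ is arbitrary. See Bürgisser et al. (1997) for background.

**(F1)** For $h\le k$, a real matrix product with dimensions $h,h,k$ in any order takes $O(\rho(h,k)^{1+\delta})$ operations. Moreover, $\rho(n,n^\kappa)\le n^{\kappa+1+\delta}$ for all sufficiently large integers $\kappa$ (Lotti and Romani 1983).

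**(F2)** The direct sum of $s$ copies of $\langle h,k,h\rangle$ has border rank at least $s\rho(h,k)$. This is the rectangular form of the asymptotic sum inequality (Schönhage 1981; Lotti and Romani 1983).

**(F3)** Multiplication, division, multipoint evaluation and interpolation of polynomials of degree $d$ take $\tilde O(d)$ operations. So does summing fractions of total degree $d$.

**(F4)** A nonsingular $p\times p$ linear system with polynomial entries of degree at most $d$, where $d\ge1$, can be solved deterministically in $O((p^\omega d)^{1+\delta})$ operations, or in $\tilde O(p^3d)$ with classical multiplication. The solution has a common denominator dividing the determinant (Storjohann 2003; Gupta et al. 2012).

**(F5)** A connected solvable linear algebraic group acting on a nonempty complex projective variety has a fixed point (Borel 1991, Theorem 10.4).

Finally, let $\tau_1,\tau_2,\tau_3$ be commuting symbols with $\tau_a^2=0$. If $F(p)\ne0$, we write $D^3\log F(p)$ for the trilinear form that sends $(v_1,v_2,v_3)$ to the coefficient of $\tau_1\tau_2\tau_3$ in $\log F(p+\sum_a\tau_av_a)$.

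## 3 The sparse regularized least-squares and its cache

As in Pahikkala et al. (2012), $K$ is positive definite. Training produces an $n\times n$ matrix $Q$ such that, with $U=(K_{\mathcal B})^TQ$,

$$Q^TK_{\mathcal B\mathcal B}Q=I,\qquad U^TU=\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_n),\qquad\mu_\kappa>0 .$$

It follows that $Q=(U_{\mathcal B})^{-T}$ and $K_{\mathcal B}=U_{\mathcal B}U^T$. We put $z=U^Ty$. The *original cache* consists of $K_{\mathcal B}$, $\Lambda$, $Q$, $U$, $K_{\mathcal B}y$, $z$ and the labels.

For a hold-out set $\mathcal H$ with complement $\overline{\mathcal H}$, let $\mathcal E=\mathcal H\cap\mathcal B$ and $\mathcal L=\mathcal B\setminus\mathcal H$. Solving (1) with examples $\overline{\mathcal H}$ and basis $\mathcal L$ gives the predictions

$$\hat y_{\mathcal H}(\lambda)=U_{\mathcal H}U_{\mathcal L}^T\,G(\lambda)^{-1}\,U_{\mathcal L}U_{\overline{\mathcal H}}^T\,y_{\overline{\mathcal H}},\qquad G(\lambda)=U_{\mathcal L}(\Lambda+\lambda I-U_{\mathcal H}^TU_{\mathcal H})U_{\mathcal L}^T.\tag{3}$$

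We are given disjoint sets $\mathcal H_1,\dots,\mathcal H_N$ of size $H$ and distinct positive numbers $\lambda_1,\dots,\lambda_c$. The task is to compute

$$\operatorname{Err}(\lambda_t)=\sum_{j=1}^N\|y_{\mathcal H_j}-\hat y_{\mathcal H_j}(\lambda_t)\|^2,\qquad t=1,\dots,c.\tag{4}$$

A single hold-out has $N=1$, and $N$-fold CV has $NH=m$.

For the lower bound we allow more general caches. Call $(\Lambda,U_{\mathcal B},y_{\mathcal B},z)$ the *trained model*. The *data* of example $i$ are $y_i$ and row $i$ of $U$. A *cache* is any collection of rational functions, each depending on the trained model and on the data of some set of examples.

- The cache is *local* if each entry depends on at most one example.
- A local cache is *affine* if each entry is affine in the data of its example, with a denominator that depends only on the trained model.

The original cache is affine.

An *algebraic algorithm* is a finite computation tree that reads cache entries, performs arithmetic and branches on comparisons. It may be designed for the given sets and candidates. Its *cost* is the largest number of multiplications and divisions on a path. Reading entries, comparing values and forming linear combinations with constant coefficients are free.

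The inputs range over

$$\mathcal V=\{(U,y)\in\mathbb R^{m\times n}\times\mathbb R^m:\ U^TU\text{ is diagonal and positive definite}\}.$$

Every point of $\mathcal V$ with invertible $U_{\mathcal B}$ comes from a positive definite kernel matrix. Indeed, one can set $K_{\mathcal B}=U_{\mathcal B}U^T$ and take a large multiple of the identity as the block indexed by the non-basis examples. The lower bound needs correctness only on some nonempty open subset of $\mathcal V$.

## 4 Fast computation of hold-out errors on a grid

We first express a sum of $n$ simple fractions through polynomial matrices of degree $O(q)$.

**Lemma 1** *Let $H\le n$, let $q,k$ be as in (2), and let $Y$ be a $p\times n$ matrix with $p=O(H)$. One can compute $p\times k$ polynomial matrices $A,B$, a $p\times p$ polynomial matrix $C$, a diagonal $k\times k$ polynomial matrix $D$ and a polynomial $f$, all of degree $O(q)$, such that*

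$$Y(\Lambda+\lambda I)^{-1}Y^T=AD^{-1}B^T+C/f\tag{5}$$

*and $f\det D$ has no positive root. This takes $O(q)$ matrix products of shape $p\times k\times p$ and $\tilde O(Hn)$ further operations.*

*Proof* The left side is $\sum_\kappa w_\kappa w_\kappa^T/(\lambda+\mu_\kappa)$, where $w_\kappa$ are the columns of $Y$. Sort the eigenvalues, and call a value frequent if it occurs more than $k$ times.

Since $qk\ge n$, there are fewer than $q$ frequent values. Their columns split into at most $2q$ batches, each having at most $k$ columns and a single eigenvalue. One matrix product per batch, followed by (F3), gives their contribution as $C_0/f$, where $f$ is the product of $\lambda+\mu$ over the frequent values $\mu$.

Deal the remaining indices, in sorted order, cyclically into $k$ groups. Each group has at most $q$ indices, and their eigenvalues are distinct. For a group $g$, define $D_{gg}$ and the columns $a_g,b_g$ of $A,B$ by

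$$D_{gg}=\prod_{\kappa\in g}(\lambda+\mu_\kappa),\qquad\frac{a_g}{D_{gg}}=\sum_{\kappa\in g}\frac{w_\kappa}{\lambda+\mu_\kappa},\qquad b_g(-\mu_\kappa)=w_\kappa\quad(\kappa\in g),$$

with $\deg b_g<q$. Then $a_gb_g^T/D_{gg}$ has at most simple poles, with residue $w_\kappa w_\kappa^T$ at $-\mu_\kappa$. The remaining indices therefore contribute $AD^{-1}B^T-P$, where $P$ is the polynomial part of $AD^{-1}B^T$. This gives (5) with $C=C_0-fP$.

The matrix $P$ depends only on $B$ and the first $q$ terms of the expansion of $AD^{-1}$ in $1/\lambda$. It is obtained from one product of polynomial matrices of degree at most $q$, that is, from $O(q)$ numerical products by evaluation and interpolation. The other steps are $O(pk+p^2)$ applications of (F3) in degree $O(q)$. □

**Proposition 2** *For every $\delta>0$, the errors (4) can be computed from the original cache, deterministically and for all inputs, in $O((T+c)^{1+\delta})$ arithmetic operations and comparisons. With classical matrix multiplication, the same algorithm takes $\tilde O(N\min(H^2n,Hn^2)+c)$ operations.*

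*Proof* We derive the systems to be solved and then count operations. Fix a hold-out set and substitute $a=Q\theta$. The hold-out problem is to minimize $\|y_{\overline{\mathcal H}}-U_{\overline{\mathcal H}}\theta\|^2+\lambda\|\theta\|^2$ subject to $Q_{\mathcal E}\theta=0$. With a multiplier $\nu$, the optimality conditions are

$$(\Lambda+\lambda I-U_{\mathcal H}^TU_{\mathcal H})\theta+Q_{\mathcal E}^T\nu=z-U_{\mathcal H}^Ty_{\mathcal H},\qquad Q_{\mathcal E}\theta=0.\tag{6}$$

For $\lambda>0$ this system is nonsingular, because the matrix in parentheses is positive definite and $Q_{\mathcal E}$ has full row rank.

Let $e=y_{\mathcal H}-U_{\mathcal H}\theta$ be the vector of residuals, and put

$$\eta=\begin{pmatrix}e\\ \nu\end{pmatrix},\qquad Z=\begin{pmatrix}U_{\mathcal H}\\ Q_{\mathcal E}\end{pmatrix},\qquad\Pi=\begin{pmatrix}I&0\\0&0\end{pmatrix}.$$

The first equation of (6) says that $\theta=(\Lambda+\lambda I)^{-1}(z-Z^T\eta)$. Eliminating $\theta$ gives the equivalent nonsingular system

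$$\Pi\eta-Z(\Lambda+\lambda I)^{-1}(Z^T\eta-z)=\begin{pmatrix}y_{\mathcal H}\\0\end{pmatrix},\tag{7}$$

of order at most $2H$. When $H\le n$, we apply Lemma 1 to the matrix $Y$ obtained by appending the row $z^T$ to $Z$.

*Case $cH\le n$.* Here $q=c$. Evaluate $A,B,C,D,f$ at all candidates. For each candidate, one product of shape $p\times k\times p$ yields the coefficients of (7), which we solve by (F4). Since $k\ge H$, the cost for one hold-out set is $O((q\rho(H,k))^{1+\delta})$.

*Case $H\le n<cH$.* Here $q=\lfloor n/H\rfloor$ and $k\le2H$. Treat $\lambda$ as an indeterminate and substitute (5) into (7). Introduce $k$ new unknowns $\zeta$ through

$$D\zeta=B^T\begin{pmatrix}\eta\\-1\end{pmatrix},$$

and multiply the equations (7) by $f$. The result is a polynomial system in $(\eta,\zeta)$ of order $O(H)$ and degree $O(q)$, nonsingular for all $\lambda>0$. By (F4) we obtain $e(\lambda)$ in $O((qH^\omega)^{1+\delta})$ operations.

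*Case $n<H$.* Form $U_{\mathcal H}^TU_{\mathcal H}$ and solve (6) by (F4), as a polynomial system of order at most $2n$ and degree one. Multiplying $U_{\mathcal H}$ by the coefficient matrix of the numerator of $\theta(\lambda)$ gives $e(\lambda)$. The cost is $O(\rho(n,H)^{1+\delta})$.

In the last two cases, $e(\lambda)$ has numerators and a common denominator of degree $O(n)$, and the denominator has no positive root. We form $\|e(\lambda)\|^2$ in $\tilde O(Hn)$ operations. Summing the $N$ fractions and evaluating the sum at the candidates takes $\tilde O(Nn+c)$ operations.

This proves the first bound. The second follows by replacing $\rho(h,k)$ with $h^2k$ and $\omega$ with 3. □

Setting $\mathcal E=\emptyset$ gives the same bounds for the variant that keeps all basis vectors.

## 5 Lower bound for the computation of hold-out errors

**Proposition 3** *Let $h\ge24$. Suppose that $N'$ of the hold-out sets, called active, contain at most $h/2$ basis vectors each. Consider an algebraic algorithm that computes (4) on a nonempty open subset of $\mathcal V$.*

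*(a) If the cache is local and at least $3n$ non-basis examples lie outside the active sets, its cost is $\Omega(N'q\,\rho(h,\lceil n/q\rceil))$.*

*(b) If $H>n$, the cache is affine, and at least $3n+N'H/2$ non-basis examples lie outside the active sets, its cost is $\Omega(N'\rho(n,H))$.*

*The implied constants are absolute.*

The proof has three steps. Sect. 5.1 extracts from the algorithm a polynomial that vanishes at the poles of the errors and whose third logarithmic derivative has small rank. Sect. 5.2 shows that vanishing on many independent determinants forces this rank to be large. Sect. 5.3 finds one such determinant for each active set and each of $q$ candidates.

### 5.1 A common denominator

With $\mathcal L=\mathcal B\setminus\mathcal H_j$, put

$$S_{jt}=U_{\mathcal L}(\Lambda-\lambda_tI)U_{\mathcal L}^T,\qquad G_{jt}=S_{jt}-U_{\mathcal L}U_{\mathcal H_j}^TU_{\mathcal H_j}U_{\mathcal L}^T .$$

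Thus $G_{jt}$ is the matrix $G(-\lambda_t)$ of (3). The change of sign makes the poles real.

For $m>n$, the set $\mathcal V$ is a connected real analytic manifold, being the product of a Stiefel manifold, $(0,\infty)^n$ and $\mathbb R^m$. A polynomial that vanishes on a nonempty open subset of $\mathcal V$ therefore vanishes on all of it. In particular, the ring $\mathcal R$ of complex polynomial functions on $\mathcal V$ is an integral domain.

**Lemma 4** *If an algorithm of cost $r$ computes (4) on a nonempty open subset of $\mathcal V$, then some nonzero $F\in\mathcal R$ has the following properties.*

*(i) $F$ vanishes at every point of $\mathcal V$ where, for some $j,t$, the matrices $U_{\mathcal B}$ and $S_{jt}$ are invertible and $G_{jt}$ is singular.*

*(ii) Let $p\in\mathcal V$ with $F(p)\ne0$. Let $\mathcal P_1,\mathcal P_2,\mathcal P_3$ be linear spaces of complex perturbations of $(U,y)$ such that $p+\sum_a\tau_av_a$ has the same $U^TU$, $U^Ty$, $U_{\mathcal B}$ and $y_{\mathcal B}$ as $p$ whenever $v_a\in\mathcal P_a$. Assume either that the cache is affine, or that for each entry at most one of the three spaces moves examples on which it depends. Then $D^3\log F(p)$ has rank at most $12r$ on $\mathcal P_1\times\mathcal P_2\times\mathcal P_3$.*

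*Proof* The inputs that follow a given path form a semialgebraic set, so some path is followed on an open set. This path is a straight-line program for (4) in the fraction field of $\mathcal R$.

Since $\mathcal V$ is invariant under scaling of $U$, its ideal is homogeneous in $U$. Hence $U\mapsto\sqrt{-1}\,U$ is an automorphism of $\mathcal R$. It preserves affinity of cache entries and the examples on which they depend. By (3), it turns $\operatorname{Err}(\lambda_t)$ into $\operatorname{Err}(-\lambda_t)$. We apply it to the program, which then computes all $\operatorname{Err}(-\lambda_t)$ from entries with complex coefficients.

Start with $F$ equal to the product of the denominators of the entries read. Whenever the program divides by a value $g=P/F^e$, with $P\in\mathcal R$, replace $F$ by $FP=gF^{e+1}$. At the end, all computed values lie in $\mathcal R[1/F]$, and all divisors are units of that ring. Moreover, $F$ is a product of powers of the divisors and of the initial denominators.

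(i) Suppose that $F(U,y)\ne0$ at such a point. Then $F(U,y')\ne0$ for all $y'$ in some basis of $\mathbb R^m$. Approach $U$ through points of $\mathcal V$ at which $G_{1t},\dots,G_{Nt}$ are invertible. This is possible because their determinants are the images of nonzero elements of $\mathcal R$ under the automorphism.

For each $y'$, the value $\operatorname{Err}(-\lambda_t)\in\mathcal R[1/F]$ stays bounded. It is a sum of real squares, so the predictions for $\mathcal H_j$ stay bounded. The matrix that multiplies the labels in (3) is therefore bounded. With $J=U_{\mathcal H_j}U_{\mathcal L}^T$, its columns indexed by $\mathcal L$ form $JG_{jt}^{-1}U_{\mathcal L}U_{\mathcal L}^T$. Thus $JG_{jt}^{-1}$ is bounded. Since $G_{jt}=S_{jt}-J^TJ$, so is

$$G_{jt}^{-1}=S_{jt}^{-1}(I+J^TJG_{jt}^{-1}).$$

This contradicts the singularity of the limit of $G_{jt}$.

(ii) The off-diagonal entries of $U^TU$ have independent differentials at $p$. Near $p$, any polynomial vanishing on $\mathcal V$ is consequently a holomorphic combination of them. They vanish at $p+\sum_a\tau_av_a$, so the elements of $\mathcal R[1/F]$ have well-defined values there. We run the program on this point, in the manner of Strassen (1973), and write each value as

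$$g=g_\emptyset+\sum_ag_a\tau_a+\sum_{a<b}g_{ab}\tau_a\tau_b+g_{123}\tau_1\tau_2\tau_3 .$$

Each coefficient is multilinear in the corresponding perturbations. By assumption, the cache entries and the logarithms of their denominators have no terms containing two or more of the symbols $\tau_a$.

For each multiplication or division, with operands $g,g'$, and each pair $a<b$, list the four products $g_ag_b$, $g_ag'_b$, $g'_ag_b$ and $g'_ag'_b$. The list has at most $12r$ members. The chain rule and induction along the program show two things about every computed value:

- its coefficient of $\tau_a\tau_b$ is a linear combination of listed products;
- its coefficient of $\tau_1\tau_2\tau_3$ is a sum of listed products, each multiplied by a linear form in the remaining argument.

The same holds for the logarithm of any divisor, and hence for $\log F$. Collecting the terms of each listed product gives rank at most $12r$. □

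### 5.2 Polynomials that vanish on independent determinants

Let $x=(W_b,X_b)_{b=1}^s$, where $W_b$ is $6d\times6d$ and $X_b$ is $6d\times\ell$, and put

$$M_b=W_b+W_b^T+X_bX_b^T .$$

Split the $6d$ row indices into three sets of size $2d$. Let $\mathcal T_a$ be the space of complex perturbations of $x$ that are supported, in every $W_b$ and $X_b$, on the rows of the $a$th set.

**Lemma 5** *Let $\Phi$ be a nonzero complex polynomial that vanishes at every real $x$ for which some $M_b$ is singular. Suppose that $D^3\log\Phi(x)$ has border rank at most $r_0$ on $\mathcal T_1\times\mathcal T_2\times\mathcal T_3$ for every real $x$ with $\Phi(x)\ne0$. Then $r_0\ge s\rho(d,\ell)$.*

*Proof* Both hypotheses extend to complex $x$. For the bound on border rank, this holds because the bound is an algebraic condition. For the vanishing, substitute

$$W_b=\tfrac12(PP^T-X_bX_b^T)+\Sigma,$$

with $P$ of size $6d\times(6d-1)$ and $\Sigma$ skew-symmetric. The resulting polynomial is zero for real parameters, hence for complex ones. Every singular complex symmetric matrix has the form $PP^T$.

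Let $\Gamma$ be the group of affine maps that act on each block, independently, by

$$(W,X)\mapsto\big(g(W-XA^T+C)g^T,\ g(X+A)\big),$$

where $g$ is invertible and lower triangular and $C+C^T+AA^T=0$. Such a map sends $M$ to $gMg^T$. The maps with $g=I$ form a connected unipotent normal subgroup, so $\Gamma$ is connected and solvable.

Consider tuples $(\Psi,(V_{b,a}))$. Here $\Psi$ is a nonzero polynomial of degree at most $\deg\Phi$, taken up to scale, and each $V_{b,a}$ is a subspace of $\mathbb C^{6d}$ of dimension $2d$. These tuples form a projective variety. Let $\mathcal T_a(V)$ consist of the perturbations whose columns in block $b$ lie in $V_{b,a}$ for every $b$. Call a tuple *admissible* if

- $\Psi$ vanishes whenever some $M_b$ is singular, and
- $D^3\log\Psi$ has border rank at most $r_0$ on $\mathcal T_1(V)\times\mathcal T_2(V)\times\mathcal T_3(V)$ wherever $\Psi\ne0$.

Limits of admissible tuples are admissible. A map in $\Gamma$ acts on a tuple by composing $\Psi$ with its inverse and replacing $V_{b,a}$ by $g_bV_{b,a}$. Its linear part carries $\mathcal T_a(V)$ onto $\mathcal T_a(gV)$, so the action preserves admissibility.

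The given polynomial and row sets form an admissible tuple. The Euclidean closure of its orbit equals the Zariski closure, so (F5) yields an admissible tuple fixed by $\Gamma$. We determine this tuple.

Each $V_{b,a}$ is stable under all invertible lower triangular matrices. It is therefore spanned by the last $2d$ coordinate vectors.

The group multiplies $\Psi$ by a character, which is trivial on unipotent subgroups. A map with $g=I$ takes any given $(W,X)$ to $(M/2,0)$, so $\Psi$ is a polynomial in the matrices $M_b$ alone. On the dense set where $M_b=g_bg_b^T$ with $g_b$ lower triangular, $\Psi$ is a constant times a Laurent monomial in the diagonal entries of the $g_b$. The exponents are even, because changing the sign of a column of $g_b$ does not change $M_b$. If $\Delta_i$ denotes the $i$th leading principal minor, then $g_{ii}^2=\Delta_i/\Delta_{i-1}$. Hence, up to scale,

$$\Psi=\prod_{b=1}^s\prod_{i=1}^{6d}\Delta_i(M_b)^{e_{b,i}},\qquad e_{b,i}\in\mathbb Z .$$

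For $i<6d$, the only leading minor that vanishes at the permutation matrix exchanging $i$ and $i+1$ is $\Delta_i$. As $\Psi$ is a polynomial, $e_{b,i}\ge0$. Vanishing at $M_b=\operatorname{diag}(1,\dots,1,0)$ gives $e_{b,6d}\ge1$.

Now take $W_b=I/2$ and $X_b=0$. Let $\mathcal I=\{4d+1,\dots,5d\}$ and $\mathcal J=\{5d+1,\dots,6d\}$. Add $\tau_1\alpha_b$ to the rows $\mathcal I$ of $X_b$, add $\tau_2\beta_b$ to its rows $\mathcal J$, and add $\tau_3\gamma_b$ to the block $\mathcal I\times\mathcal J$ of $W_b$. These perturbations lie in the required spaces.

Then $M_b=I+R+R^T$, where $R=\tau_1\tau_2\alpha_b\beta_b^T+\tau_3\gamma_b$ is placed in the block $\mathcal I\times\mathcal J$. Any product of three entries of $R$ is zero, so

$$\Delta_i(M_b)=1-\sum_{u\in\mathcal I,\ v\in\mathcal J,\ v\le i}R_{uv}^2 .$$

The coefficient of $\tau_1\tau_2\tau_3$ in $\log\Psi$ is therefore

$$-2\sum_b\sum_{u\in\mathcal I,\ v\in\mathcal J}\Big(\sum_{i\ge v}e_{b,i}\Big)(\gamma_b)_{uv}(\alpha_b\beta_b^T)_{uv}.$$

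All the sums in parentheses are positive. After rescaling the entries of the $\gamma_b$, this form is the direct sum of $s$ copies of $\langle d,\ell,d\rangle$, and (F2) applies. □

### 5.3 Proof of Proposition 3

Let $r$ be the cost of the algorithm and take $F$ from Lemma 4. We construct a polynomial $\Phi$ that satisfies Lemma 5 with $s=N'q$ and $r_0=12r$.

**A family of inputs.** Index the columns of $U$ by $\mathcal B$. Choose disjoint sets $\mathcal G_1,\dots,\mathcal G_q$ of $\lfloor n/q\rfloor\ge h$ columns each. For a small real $\varepsilon$, set

$$\mu_\kappa=\lambda_t+\varepsilon^4\qquad(\kappa\in\mathcal G_t).$$

Give the remaining eigenvalues a fixed value larger than all candidates. Set $U_{\mathcal B}=\sigma I$, where $0<\sigma^2<\min_t\lambda_t$.

Let $d=\lfloor h/24\rfloor$. There is one block $b=(j,t)$ for each active $j$ and each $t\le q$, and we associate with it the $6d\times(6d+\ell)$ matrix

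$$\varepsilon^2\,\big(\,I+\varepsilon^2W_b\quad\ \varepsilon X_b\,\big).\tag{8}$$

- In part (a), let $\ell=\lfloor\lfloor n/q\rfloor/4\rfloor$. Place (8) in $6d$ non-basis rows of $\mathcal H_j$, the same rows in the same order for every $t$, and in $6d+\ell$ columns of $\mathcal G_t\setminus\mathcal H_j$.
- In part (b), where $q=1$, let $\ell=\lfloor H/4\rfloor$. Place the transpose of (8) in $6d+\ell$ non-basis rows of $\mathcal H_j$ and in $6d$ columns of $\mathcal G_1\setminus\mathcal H_j$.

There is enough room because an active set has at most $h/2$ basis vectors. Set all other entries in the non-basis rows of the active sets to zero.

Let $\xi$ denote the list of the eigenvalues and of the rows of $U$ that belong to $\mathcal B$ or to an active set. We have defined a value $\xi_\varepsilon(x)$ that is affine in $x$, and $\xi_0$ does not depend on $x$. For active $j$, the matrices $S_{jt}$ and $G_{jt}$ are polynomial in $\xi$.

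Write $\tilde U$ for the nonzero rows of $U_{\mathcal H_j\mathcal L}$, and put $D_t=(\Lambda-\lambda_tI)_{\mathcal L\mathcal L}$. Then $S_{jt}=\sigma^2D_t$ and $G_{jt}=\sigma^2(D_t-\tilde U^T\tilde U)$. The diagonal of $D_t$ equals $\varepsilon^4$ on $\mathcal G_t$ and is bounded away from zero elsewhere. In part (a) we have

$$\tilde UD_t^{-1}\tilde U^T=I+\varepsilon^2M_b+O(\varepsilon^4).$$

In part (b), the same expansion holds for $\varepsilon^{-4}\tilde U^T\tilde U$ on the $6d$ columns used. In both parts, therefore,

$$\det S_{jt}=c'_b\,\varepsilon^{n_b}(1+O(\varepsilon)),\qquad\det G_{jt}=c_b\,\varepsilon^{n_b+12d}(\det M_b+O(\varepsilon)),\tag{9}$$

where $c_b,c'_b\ne0$ and $n_b=4|\mathcal G_t\setminus\mathcal H_j|$. The error terms are uniform for bounded $x$. Since $n_b+12d<6n$, these relations remain true after a bounded multiple of $\varepsilon^{6n}$ is added to each coordinate of $\xi$.

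**Completing the inputs.** We must also satisfy $U^TU=\Lambda$. Choose disjoint *reserve* sets $\mathcal C_1,\mathcal C_2,\mathcal C_3$, each consisting of $n$ non-basis examples outside the active sets. Define $p^*\in\mathcal V$ by $\xi=\xi_0$ and

$$U_{\mathcal C_a}=D_0:=\big((\Lambda-\sigma^2I)/3\big)^{1/2}\qquad(a=1,2,3),$$

with all remaining rows and all labels equal to zero.

The map $R\mapsto D_0R+R^TD_0$ is a bijection from upper triangular to symmetric matrices. By the implicit function theorem, the equation $U^TU=\Lambda$ thus determines the upper triangle of $U_{\mathcal C_1}$, near $p^*$, as an analytic function of $(\xi,w)$. Here $w$ lists all other entries of $U$ and $y$. The function is real for real arguments. In these coordinates $F$ is a holomorphic function $F(\xi,w)$ that is not identically zero.

For a free vector $\xi'$, expand

$$F(\xi_\varepsilon(x)+\varepsilon^{6n}\xi',\,w)=\sum_{e\ge0}\varepsilon^e\,\Phi_e(x,\xi',w).\tag{10}$$

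Each $\Phi_e$ is polynomial in $(x,\xi')$ and holomorphic in $w$. They are not all zero, since for fixed $\varepsilon\ne0$ the arguments of $F$ fill an open set. Let $e$ be the least index with $\Phi_e\ne0$.

Fix a real $\xi'$ and a real $w$, the latter close to its value at $p^*$, such that $\Phi(x)=\Phi_e(x,\xi',w)$ is a nonzero polynomial. After division by $\varepsilon^e$, the function (10) converges to $\Phi_e$ locally uniformly, together with its derivatives in $x$ and $w$.

**Vanishing.** Let $x$ be real, with $M_b$ of corank one. Then $\det M_b$ changes sign along every sufficiently short segment through $x$ on which $W_b$ moves in the direction $I$. By (9), for small $\varepsilon\ne0$ the segment contains a point where $G_{jt}$ is singular while $S_{jt}$ and $U_{\mathcal B}$ are invertible. By Lemma 4(i), the function (10) vanishes there.

Letting $\varepsilon\to0$ and then shrinking the segment gives $\Phi(x)=0$. Matrices of corank one are dense among the singular real symmetric matrices, so the first hypothesis of Lemma 5 holds.

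**Rank.** Let $x$ be real with $\Phi(x)\ne0$, and let $p=(U,y)$ be the point in (10). Then $F(p)\ne0$ for small $\varepsilon\ne0$. Through (8), a perturbation $v_a\in\mathcal T_a$ induces a perturbation $A_a$ of $U$ of size $O(\varepsilon)$. We extend it so that the trained model stays fixed.

In part (a), the three perturbations move disjoint sets of examples, so $A_a^TA_{a'}=0$ for $a\ne a'$. In part (b), assign to each row used by (8) its own non-basis example outside the active and reserve sets. At most $N'H/2$ such examples are needed. Perturb each assigned row by $\sqrt{-1}$ times the perturbation of its partner. This again gives $A_a^TA_{a'}=0$.

Next, put $-(U_{\mathcal C_a})^{-T}U^TA_a$ into the rows $\mathcal C_a$ of $A_a$. The extended matrix satisfies $U^TA_a=0$. The relations $A_a^TA_{a'}=0$ for $a\ne a'$ persist, because the reserve sets are disjoint. Hence $U^TU$ is unchanged by the perturbation $\sum_a\tau_aA_a$.

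Finally, using the extended $A_a$, perturb the labels in $\mathcal C_a$ by $-\tau_a(U_{\mathcal C_a})^{-T}A_a^Ty$. This cancels the coefficient of $\tau_a$ in $U^Ty$. No mixed term arises, since $A_{a'}$ is zero on $\mathcal C_a$ for $a'\ne a$. No basis vector has been moved.

Lemma 4(ii) now applies, by locality in part (a) and by affinity in part (b). It gives a trilinear form of rank at most $12r$ in $(v_1,v_2,v_3)$. In the coordinates of (10), the $a$th perturbation changes $x$ by $v_a$ and changes $w$ by a linear function of $v_a$ of norm $O(\varepsilon)$. The form therefore converges to $D^3\log\Phi(x)$ as $\varepsilon\to0$. This is the second hypothesis of Lemma 5.

We conclude that

$$12r\ge N'q\,\rho(d,\ell).$$

Here $h\le48d$. We also have $\lceil n/q\rceil\le5\ell$ in part (a) and $H\le5\ell$ in part (b). Both claims follow from $\rho(48d,5\ell)\le5\cdot48^2\rho(d,\ell)$. □

## 6 Consequences for hold-out and cross-validation

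**Corollary 6** *Let $h\ge24$, and consider either of the following tasks:*

- *$N$-fold CV with any partition into $N\ge2$ equal folds, where $m\ge16n$;*
- *a single hold-out set with at most $h/2$ basis vectors, where $m\ge4n+2H$.*

*Computing (4) from the original cache requires $\Omega(T)$ operations, and $O((T+c)^{1+\delta})$ suffice for every $\delta>0$. If $H\le n$, the lower bound holds for every local cache.*

*Proof* For a single hold-out set, apply Propositions 2 and 3 directly. For CV, make the $N'=\lfloor N/2\rfloor$ folds with the fewest basis vectors active. Each has at most $\min(n/2,2n/N)\le h/2$ basis vectors. At least $m/2-n\ge3n+m/4$ non-basis examples lie outside them, and $N'H/2\le m/4$. □

For CV, $T=O(mnh^{\omega-2})$ for every grid. The published bound $\omega<2.372$ (Alman et al. 2025) makes this $O(mnh^{0.372})$. The bound $\omega\le9/4$ announced by OpenAI (2026) makes it $O(mnh^{1/4})$. By Corollary 6, when $H\le n\le cH$ the exponent of $H$ can be lowered only by improving the bound on $\omega$.

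The method of Pahikkala et al. (2012) performs CV for one candidate within the classical cost of training. For optimal algorithms, this relation can hold at all sizes only if $\omega=2$.

**Corollary 7** *For every $\delta>0$ there is an integer $\kappa$ with the following property. For $m=n^\kappa$, $H=n$, $c=1$ and large $n$, the minimizer of (1) can be computed from $K_{\mathcal B}$ and $y$ in $O(mn^{1+\delta})$ operations. Exact CV requires $\Omega(mn^{\omega-1})$ operations, whether it starts from a local cache or from $K$ and $y$.*

*Proof* Training consists of a product of shape $n\times m\times n$, a matrix-vector product and a system of order $n$. The first claim follows from (F1) and (F4). For CV from a local cache, Corollary 6 gives $T=(m/n)n^\omega$.

For an algorithm that reads $K$, restrict to a bounded open subset of $\mathcal V$ and fix the non-basis block of $K$ to a large multiple of the identity. Every input is then a constant or an entry of the original cache. □

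A cache that is not local can make a hold-out cheaper. For one candidate, storing the $m\times m$ matrix $U(\Lambda+\lambda I)^{-1}U^T$ and the fitted values reduces a hold-out of non-basis examples to a system of order $H$. The last result shows that a cache must couple many pairs of examples before it can help on most hold-out sets. Call two non-basis examples *linked* if some cache entry depends on both.

**Corollary 8** *Let $24\le H\le n$ and $m\ge16n$. Fix a cache with at most $m^2/(40n^2)$ linked pairs. For at least half of the sets of $H$ non-basis examples, computing the $c$ hold-out errors exactly from this cache requires $\Omega(q\,\rho(H,\lceil n/q\rceil))$ operations.*

*Proof* Choose the hold-out set and the three reserve sets at random, as disjoint sets of non-basis examples. They contain at most $4n$ examples. The probability that two of these are linked is at most

$$\frac{m^2}{40n^2}\Big(\frac{4n}{m-n}\Big)^2<\frac12 .$$

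Thus at least half of the hold-out sets admit reserve sets for which no two chosen examples are linked. For such a choice, each cache entry depends on at most one moved example. This is the only consequence of locality used in the proof of Proposition 3(a). □

## 7 Conclusion

We gave an exact algorithm for hold-out and CV of sparse RLS, including the removal of basis vectors, that shares its work across the candidate values of the regularization parameter. Under the size conditions of Corollary 6, its cost is optimal for the original cache, up to an arbitrarily small increase in the exponent and the size of the output. For hold-out sets no larger than the basis, it remains optimal for every local cache.

The lower bounds concern exact values of the errors for a single output. They do not apply to approximations, or to algorithms that report only the best candidate. The algorithm uses fast polynomial arithmetic, and we make no claim about its numerical stability.
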